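# A limit law for the number of solutions of random discrete Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete Nash equilibrium problems in which a growing number of players each control a fixed number of bounded integer variables and have independent random quadratic objective functions. We assume that the players' data are not sign-symmetric and impose mild conditions on the coupling coefficients. For all but countably many coupling strengths, the number of equilibria then converges to a Poisson law whose parameter is a sum of correlated lognormal variables. For the instance generator of Schwarze and Stein the mean tends to one, but the probability of solvability tends to a value below $1-1/e$. If the linear terms have a positive, smooth and rapidly decreasing density, the limiting probability approaches a universal constant of about $0.598$, rather than one, as the coupling vanishes. For strongly convex, weakly coupled problems with strategy sets of width at least three, with high probability no equilibrium is a rounding of the relaxed solution.

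**Keywords** Nash equilibrium problem · Discrete game · Random instance · Mixed Poisson law · Continuous relaxation

## 1 Introduction

Integrality conditions change the solvability of Nash equilibrium problems (NEPs). A player convex quadratic NEP with compact strategy sets always has a solution. Its discrete counterpart may have none, or solutions which are not roundings of continuous ones [14, 17]. Methods for computing all solutions are due to Sagratella [14] for boxes and to Schwarze and Stein [17] for convex polyhedral strategy sets.

The latter method is tested on random quadratic games, which were reused in [7]. Tables 2 and 3 of [17] show a regularity that is not discussed there. The 29 completely solved instances have between $10^4$ and $1.5\cdot10^6$ feasible points, yet they have exactly 29 equilibria in total, and 11 of them have none. A Poisson law with parameter one would predict about the same. We ask which law the number of equilibria follows as the number of players grows, and where the equilibria lie relative to the continuous relaxation.

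The Poisson law with parameter one is the classical limit for independent entries of the payoff tables [11, 13], also on sufficiently dense graphs [5]. A quadratic game with $N$ players has only $O(N^2)$ random coefficients, so these results do not apply. Games with two strategies per player correspond to asymmetric neural networks, whose mean number of fixed points and cycles is studied in [3, 8]. Fixed points of sparse Boolean networks are counted in [10]. For weakly coupled convex quadratic games on lattices, [16] provides approximate mixed equilibria.

The closest rigorous limit theorems concern the symmetric perceptron. Its number of solutions is asymptotically lognormal [1], and a Poisson law with lognormal parameter governs its threshold [15]. From [15] we take the idea of stopping shortly before all data are revealed. The proofs in [1, 15] use cycle counts and the symmetry of the model, which general strategy sets and linear terms destroy. We use a martingale instead, in the spirit of [4]. The map $G$ below is a version of the overlap map of [6].

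Section 2 introduces the model. In Sect. 3 we prove the limit law, which to our knowledge is the first for quadratic games with general bounded integer strategy sets. Section 4 applies it to the instances of [17], to weak coupling and to rounding, and Sect. 5 concludes. Two technical proofs are given in the appendix.

## 2 Problem description and preliminary results

Fix $m\in\mathbb N$ and a finite set $A\subset\mathbb Z^m$ with $0\in A$. Player $\nu=1,\dots,N$ minimizes
$$\theta_\nu(x)=\tfrac12(x^\nu)^\top Q^\nu x^\nu+\Big(d^\nu+\frac{\gamma_N}{\sqrt N}\sum_{\mu\ne\nu}C^{\nu\mu}x^\mu\Big)^{\!\top}x^\nu$$
over $x^\nu\in X_\nu$, where $\emptyset\neq X_\nu\subseteq A$. The coupling strengths $\gamma_N>0$ converge to some $\gamma\in(0,\infty]$. The *types* $(X_\nu,Q^\nu,d^\nu)$ are independent copies of a random triple $(X,Q,d)$. We put $f(y)=\frac12y^\top Qy+d^\top y$, which need not be convex, and denote the number of pure Nash equilibria by $Z_N$. The following is assumed throughout.

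**Assumption 2.1**

- (A1) The entries of the matrices $C^{\nu\mu}$ are i.i.d. and independent of the types. Their law is symmetric, has variance one and a finite fourth moment, and dominates a positive multiple of Lebesgue measure on some interval.
- (A2) We have $\mathbb P(|X|\ge2)>0$. With positive probability, $f$ has a unique minimal point on $X$ and this point is not the origin.
- (A3) If $\gamma=\infty$, then $\operatorname{conv}X\ne-\operatorname{conv}X$ with positive probability.

The best responses to a *field* $h\in\mathbb R^m$ form the set
$$B_N(h)=\operatorname{argmin}\{f(y)/\gamma_N+h^\top y\mid y\in X\}.$$
With $\gamma$ in place of $\gamma_N$, and $f/\infty=0$, the minimal point is unique for almost all $h$. We call it $b(h)$.

Every vertex of $\operatorname{conv}X$ is the value of $b$ on a nonempty open set. Hence $b$ is not constant if $|X|\ge2$. Moreover, with positive probability $b$ is not an odd function. For $\gamma<\infty$ this follows from (A2) by considering small $h$, and for $\gamma=\infty$ from (A3).

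Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, independent of the type, and put
$$F(q)=\mathbb E\|b(\sqrt q\,\xi)\|^2,\qquad q>0.$$
This function is real analytic and bounded, and by (A2) it is bounded away from zero as $q\to0$. Its fixed points therefore form a nonempty compact set. We call $\gamma$ *regular* if $F'\neq1$ at all of them.

The value $\gamma=\infty$ is regular, since then $F$ is constant. For $\gamma<\infty$ we have $F(q)=F_1(\gamma^2q)$, where $F_1$ belongs to $\gamma=1$. Thus $\gamma$ is regular unless $\gamma^{-2}$ is a critical value of the nonconstant analytic function $F_1(s)/s$. This excludes at most countably many values.

For regular $\gamma$ there are finitely many fixed points $q_1,\dots,q_R$. Put $g_r(\xi)=b(\sqrt{q_r}\,\xi)/\sqrt{q_r}$, so that $\mathbb E\|g_r\|^2=1$. For $t\in[0,1]$ and $\rho\in[-1,1]$ let
$$G_{rs}(t,\rho)=t\,\mathbb E\langle g_r(\xi),g_s(\xi')\rangle+(1-t)\langle\mathbb Eg_r,\mathbb Eg_s\rangle .$$
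Here $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and both functions in the first term use the same type.

**Lemma 2.2** *The map $G_{rs}(t,\cdot)$ has exactly one fixed point $\rho_{rs}(t)$ in $(-1,1)$. It attracts all of $(-1,1)$ and is smooth in $t\in[0,1]$. The slope $\lambda_{rs}(t)$ at this point satisfies $|\lambda_{rs}(t)|<1$, and $\lambda_{rr}(1)>0$. The only other fixed point in $[-1,1]$ is $\rho=1$ in the case $r=s$, $t=1$.*

*Proof* Write $G=G_{rs}(t,\cdot)$. Expansion in Hermite polynomials gives $G(\rho)=\sum_\ell c_\ell\rho^\ell$, and the Cauchy–Schwarz inequality gives $\sum_\ell|c_\ell|\le1$. We distinguish three cases.

- For $t<1$ we have $|G(\pm1)|<1$, because $\|\mathbb Eg_r\|<1$.
- For $t=1$ and $r\ne s$ we also have $|G(\pm1)|<1$. Otherwise $\|g_r\|$ and $\|g_s\|$ would have the same law, whereas their essential suprema have ratio $\sqrt{q_s/q_r}$.
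- For $t=1$ and $r=s$ we have $c_\ell\ge0$ and $G(1)=1$, and $G(-1)>-1$ since $b$ is not almost surely odd. Moreover $\sum_\ell\ell c_\ell=\infty$, because a nonconstant function with finitely many values has no square integrable weak gradient. Hence $G(\rho)<\rho$ just below $1$.

In each case there is a fixed point in $(-1,1)$. The power series maps the open complex unit disc into itself. It is not an automorphism, because either $|G(1)|<1$ or $G'$ is unbounded. The Schwarz lemma yields uniqueness, attraction and $|\lambda_{rs}(t)|<1$, and the implicit function theorem yields smoothness.

In the third case $G(0)\ge0$ implies $\rho_{rr}(1)\ge0$, so that
$$\lambda_{rr}(1)\ge c_1\ge\tfrac1m\big(\mathbb E\langle g_r(\xi),\xi\rangle\big)^2.\tag{1}$$
Adding the optimality conditions at $h$ and $-h$ gives $\langle b(h)-b(-h),h\rangle\le0$. For $|X|\ge2$ this is strict on an open set, so the right-hand side of (1) is positive. □

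The limit law will be expressed through
$$\alpha_r=\frac{e^{-F'(q_r)}}{|1-F'(q_r)|},\qquad v_{rs}(t)=-\log\big(1-\lambda_{rs}(t)\big)-\lambda_{rs}(t).$$
Note that $v_{rs}(0)=0$.

**Example 2.3** Several fixed points $q_r$ can occur. Let $m=1$ and $f(1)=1$, with $X=\{1\}$ with probability $0.001$ and $X=\{0,1\}$ otherwise. Then $F(q)=0.001+0.999\,\mathbb P(\xi>1/(\gamma\sqrt q))$. For $\gamma$ near $5$ we have $F(0.004)<0.004$ and $F(0.2)>0.2$, hence $R\ge3$.

## 3 Theoretical foundation

This section states the limit law and derives it from a single moment formula.

**Theorem 3.1** *Let Assumption 2.1 hold and let $\gamma$ be regular. Then $(v_{rs}(1))_{r,s}$ is the covariance matrix of a centered Gaussian vector $Y$. With*
$$W=\sum_{r=1}^R\alpha_r\exp\big(Y_r-\tfrac12v_{rr}(1)\big)$$
*we have*
$$\lim_{N\to\infty}\mathbb P(Z_N=j)=\mathbb E\big[e^{-W}W^j/j!\big],\qquad j=0,1,2,\dots$$
*The $k$-th factorial moment of $Z_N$ converges to $\mathbb EW^k$ for every $k$.*

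In words, the bulk of the players' data determines a random intensity $W$, and the data of a small remaining share turn it into a Poisson number of equilibria. The law of the coupling coefficients does not enter the limit.

Below, $c$ and $K$ denote positive constants which do not depend on $N$ and may change from line to line. All estimates are meant for large $N$.

### 3.1 Tuples of equilibria in coupled games

We couple $k$ copies of the game by i.i.d. random partitions $\Pi_1,\dots,\Pi_N$ of $\{1,\dots,k\}$, whose law does not depend on $N$. The data of player $\nu$ consist of her type and her matrices $C^{\nu\mu}$. They are identical in games from the same block of $\Pi_\nu$ and independent across blocks. Let $t_{ij}$ be the probability that $i$ and $j$ share a block.

A tuple $(x_1,\dots,x_k)$ of strategy profiles assigns to each player a *letter* $a=(a_1,\dots,a_k)\in\mathcal A:=A^k$. Suppose that a player faces $n_a$ rivals with letter $a$ for each $a$, where $|n|:=\sum_an_a\le2N$. Let $H_i$ be her field $N^{-1/2}\sum_\mu C^{\nu\mu}x_i^\mu$ in game $i$. Let $p_a(n)$ be the probability that, for every $i$, the strategy $a_i$ is a best response to $H_i$ in game $i$.

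The players' data are independent. For $|n|=N$, the expected number of tuples of equilibria with letter counts $n$ is therefore
$$w(n)=N!\prod_a\frac{u_a^{n_a}}{n_a!},\qquad u_a:=p_a(n-e_a).$$
Here $e_a$ is a unit vector, and we put $u_a=p_a(n)$ if $n_a=0$.

For $\eta\in\mathbb R^{\mathcal A}$ let $\Gamma(\eta)$ be the $k\times k$ matrix with entries $\sum_a\eta_a\langle a_i,a_j\rangle$. For a positive semidefinite matrix $\Sigma$ with positive diagonal, let $\Psi(\Sigma)\in\mathbb R^{\mathcal A}$ be the law of the letter formed by the responses $b$ in the $k$ games to Gaussian fields. Given the partition, these fields are centered, with cross-covariance $\Sigma_{ij}I$ within a block and zero across blocks.

We call an index $i$ *$\varepsilon$-spread* for $n$ if at least $\varepsilon N$ of the counted letters satisfy $a_i\ne0$. The next two lemmas are proved in Appendices A and B.

**Lemma 3.2** *For fixed $\varepsilon>0$ the following statements hold.*

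(i) *Let $i$ be $\varepsilon$-spread and let $\Delta$ be independent of $H_i$ and of the type. With probability at least $1-K\,\mathbb E\|\Delta\|-e^{-cN}$, the sets $B_N(H_i)$ and $B_N(H_i+\Delta)$ are the same singleton.*

(ii) *If all indices are $\varepsilon$-spread and $n_a\ge N^{1/4}$, then $|p_a(n)-p_a(n-e_a)|\le KN^{-1/2}n_a^{-1/6}$.*

(iii) *Let $i$ be $\varepsilon$-spread and $t_{ij}=1$, and let exactly $\ell\in[1,\varepsilon N/2]$ rivals have $a_i\ne a_j$. Then $B_N(H_i)\cap B_N(H_j)=\emptyset$ with probability at least $c\sqrt{\ell/N}$.*

(iv) *Let $n/N\to\eta$. If $\Gamma(\eta)$ has positive diagonal, then $p(n)\to\Psi(\Gamma(\eta))$. If it is positive definite and $L$ is the Jacobian of $\Psi\circ\Gamma$ at $\eta$, then $N(p(n+e_{a'})-p(n))\to Le_{a'}$ for all $a'$. In that case, for each letter $a$ with $\Psi_a(\Gamma(\eta))=0$, row $a$ of $L$ vanishes and*
$$\sqrt{1+Np_a(n+e_{a'})}-\sqrt{1+Np_a(n)}=o(N^{-1/2}).$$

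**Lemma 3.3** *Let $\eta^*=\Psi(\Gamma(\eta^*))$, let $\Gamma(\eta^*)$ be positive definite, and let the Jacobian $L$ at $\eta^*$ satisfy $\det(I-L)\ne0$. If $\delta_N\to0$ sufficiently slowly, then*
$$\sum_{|n|=N,\ \|n/N-\eta^*\|\le\delta_N}w(n)\ \longrightarrow\ \frac{e^{-\operatorname{tr}L}}{|\det(I-L)|}.$$

Partition $[0,\infty)$ into $R$ intervals such that $q_r$ is interior to the $r$-th one. A profile $x$ has *class* $r$ if $\|x\|^2/N$ lies in that interval. Given classes $r_1,\dots,r_k$, define
$$\Sigma^*_{ii}=q_{r_i},\qquad\Sigma^*_{ij}=\sqrt{q_{r_i}q_{r_j}}\;\rho_{r_ir_j}(t_{ij})\quad(i\ne j).$$

**Proposition 3.4** *Let $\gamma$ be regular. Count the tuples in which $x_i$ is an equilibrium of game $i$ of class $r_i$, and in which $x_i\ne x_j$ whenever $i\neq j$ and $t_{ij}=1$. Their expected number converges to*
$$\prod_i\alpha_{r_i}\prod_{i<j}\exp v_{r_ir_j}(t_{ij}).\tag{2}$$
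*For every $\delta>0$, the tuples with $\|n/N-\Psi(\Sigma^*)\|>\delta$ contribute $o(1)$.*

*Proof* There are only polynomially many vectors $n$, so we may discard those with $w(n)\le e^{-c\sqrt N}$. For $D\subseteq\mathcal A$ and $n_D=\sum_{a\in D}n_a$, the multinomial theorem gives
$$w(n)\le\binom N{n_D}|\mathcal A|^{n_D}\Big(\sum_{a\notin D}u_a\Big)^{N-n_D}.\tag{3}$$

*Step 1: Profiles near the origin.* By (A2), some $y\neq0$ is the unique minimal point of $f$ with a probability $2\delta_0>0$. By symmetry, $H_i^\top y\le0$ has probability at least $1/2$. Hence $\mathbb P(0\in B_N(H_i))\le1-\delta_0$ for every $n$.

Suppose that the set $J$ of indices which are not $\varepsilon$-spread is nonempty. Let $D$ consist of the letters with $a_i\ne0$ for some $i\in J$, so that $n_D\le k\varepsilon N$. Removing a letter $a\notin D$ changes only fields with spread indices. Lemma 3.2(i) thus yields
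$$\sum_{a\notin D}u_a=\sum_{a\notin D}p_a(n)+o(1)\le1-\delta_0+o(1).$$
We fix $\varepsilon$ so small that (3) is exponentially small. From now on all indices are $\varepsilon$-spread.

*Step 2: Nearly equal profiles.* Let $t_{ij}=1$, and let $x_i$ and $x_j$ differ for exactly $\ell\in[1,\varepsilon'N]$ players, where $\varepsilon'\le\varepsilon/2$. Let $D$ consist of the letters with $a_i\ne a_j$ or $n_a<N^{1/4}$. Parts (i)–(iii) of Lemma 3.2 give $\sum_{a\notin D}u_a\le1-c\sqrt{\ell/N}$. By (3),
$$\log w(n)\le\ell\log(KN/\ell)+O(N^{1/4}\log N)-c\sqrt{\ell N}.$$
For small $\varepsilon'$ this is at most $-c\sqrt N$, so these vectors may be discarded.

*Step 3: Localization.* Let the remaining vectors satisfy $n/N\to\eta$ along a subsequence. We have $w(n)\le\exp\big(-\sum_an_a\log\frac{n_a}{Nu_a}\big)$, and $u\to\Psi(\Gamma(\eta))$ by Lemma 3.2(iv). By positivity of relative entropy, $w(n)$ is exponentially small unless $\eta=\Psi(\Gamma(\eta))$.

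In that case $\Sigma=\Gamma(\eta)$ is a fixed point of $T=\Gamma\circ\Psi$. Since $T_{ii}(\Sigma)=F(\Sigma_{ii})$, we obtain $\Sigma_{ii}=q_{r_i}$. With this diagonal, $T$ acts on the normalized entry $(i,j)$ as $G_{r_ir_j}(t_{ij},\cdot)$. The exceptional fixed point $\rho=1$ of Lemma 2.2 means $\|x_i-x_j\|^2=o(N)$ with $t_{ij}=1$, which Step 2 excludes. Hence $\Sigma=\Sigma^*$, and compactness proves the last assertion.

*Step 4: The contribution of the fixed point.* By Lemma 2.2, the iterates of $T$ starting at $\operatorname{diag}(q_{r_i})$ converge to $\Sigma^*$. Thus $\Sigma^*$ is a positive semidefinite fixed point.

To see that it is definite, note that its normalization is the Gram matrix of the normalized responses in the $k$ games. Let $g_i^{(\ell)}$ be the Hermite component of degree $\ell$ of the $i$-th response. Components of different degrees are orthogonal, and for $\ell\geq1$ and $i\ne j$ we have
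$$|\mathbb E\langle g_i^{(\ell)},g_j^{(\ell)}\rangle|\le|\rho_{r_ir_j}(t_{ij})|^\ell\,\|g_i^{(\ell)}\|_{L^2}\|g_j^{(\ell)}\|_{L^2}.$$
For every large $\ell$, the quadratic form at $z\in\mathbb R^k$ is therefore at least $\frac12\sum_iz_i^2\|g_i^{(\ell)}\|_{L^2}^2$. Each response has infinitely many nonzero components, so the form is positive for $z\neq0$.

Finally, $L$ has the same nonzero eigenvalues as the Jacobian of $T$ at $\Sigma^*$, with multiplicities. This Jacobian is triangular, because $T_{ij}$ depends only on $\Sigma_{ii}$, $\Sigma_{jj}$ and $\Sigma_{ij}$. Its eigenvalues are $F'(q_{r_i})$ and $\lambda_{r_ir_j}(t_{ij})$, $i<j$, and none equals one. Lemma 3.3 with $\eta^*=\Psi(\Sigma^*)$ gives (2). □

### 3.2 Proof of Theorem 3.1

Taking all $t_{ij}=1$ in (2) and summing over the classes gives the limits of the factorial moments. This does not yet identify the limit law, since lognormal laws are not determined by their moments. We therefore reveal the players gradually.

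Give each player an independent uniform time in $[0,1]$. Let $\mathcal F_t$ be generated by the identities, times and data of the players with time at most $t$. For $t<1$, let $M^{r,N}_t$ be the conditional expectation of the number of equilibria of class $r$, given $\mathcal F_t$.

The mixed moment $\mathbb E\prod_iM^{r_i,N}_{t_i}$ counts tuples in coupled games, where game $i$ uses fresh independent data for the players with time above $t_i$. It therefore converges to (2) with $t_{ij}=\min(t_i,t_j)$.

*The intensity.* Consider any subsequential limit in distribution $(M^r_t)$, jointly for all $r$ and all rational $t<1$. By uniform integrability it is a martingale with these mixed moments, and $M_0^r=\alpha_r$. The moment formula and the smoothness of $v_{rr}$ give $\mathbb E(M^r_{t'}-M^r_t)^4\le K(t'-t)^2$. By Kolmogorov's criterion, $M$ extends to a continuous martingale on $[0,1]$.

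For $t<t'$, the moment formula shows that
$$(M^r_{t'}-M^r_t)(M^s_{t'}-M^s_t)-M^r_tM^s_t\big(e^{v_{rs}(t')-v_{rs}(t)}-1\big)$$
is orthogonal to every polynomial in the values of $M$ up to time $t$. Its second moment is $O((t'-t)^2)$. Along a partition of a time interval these variables are thus mutually orthogonal, and their sum tends to zero in $L^2$ with the mesh. Consequently the quadratic covariations satisfy
$$d\langle M^r,M^s\rangle=M^rM^s\,dv_{rs}.$$

Until some component vanishes, the local martingales $Y_r=\int dM^r/M^r$ have the covariations $v_{rs}$, and $M^r=\alpha_r\exp(Y_r-v_{rr}/2)$. Since $v_{rr}$ is bounded, $Y_r$ stays finite and no component ever vanishes. A continuous local martingale that starts at zero and has deterministic covariations is a centered Gaussian process with these covariances (Lévy's theorem, see [12]).

The limit is therefore unique in law. Hence $M^N_t:=\sum_rM_t^{r,N}$ converges in distribution to $\sum_rM^r_t$, which tends to $W$ as $t\uparrow1$.

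*The Poisson law.* Let $E_{k,t}$ be the $k$-th factorial moment of $Z_N$ given $\mathcal F_t$. The expectations of $E_{k,t}^2$, $E_{k,t}(M_t^N)^k$ and $(M^N_t)^{2k}$ all count $2k$-tuples with $t_{ij}\in\{t,1\}$. By (2) and the continuity of $v_{rs}$ at $1$,
$$\lim_{t\uparrow1}\lim_{N\to\infty}\mathbb E\big(E_{k,t}-(M_t^N)^k\big)^2=0.$$
Choose $t_N\uparrow1$ so slowly that $W_N:=M^N_{t_N}\to W$ in distribution and $E_{k,t_N}-W_N^k\to0$ in probability for every $k$. The Bonferroni inequalities and the tightness of $W_N$ give
$$\mathbb P(Z_N=j\mid\mathcal F_{t_N})-e^{-W_N}W_N^j/j!\to0$$
in probability. Taking expectations completes the proof. □

## 4 Applications

We first evaluate Theorem 3.1 for dominant coupling and then for weak coupling. Afterwards we compare the discrete equilibria with the solution of the continuous relaxation.

### 4.1 Randomly generated test instances

**Corollary 4.1** *Let Assumption 2.1 hold with $\gamma=\infty$. Then $W$ is lognormal with mean one. For some $\lambda\in(0,1)$ which depends only on the law of $\operatorname{conv}X$, we have*
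$$\mathbb EZ_N\to1,\qquad\operatorname{Var}Z_N\to\frac{e^{-\lambda}}{1-\lambda}>1,\qquad\mathbb P(Z_N\ge1)\to1-\mathbb Ee^{-W}\in(0,1-1/e).$$

*Proof* The function $F$ is constant, so $R=1$ and $\alpha_1=1$. The response $b$ depends only on $\operatorname{conv}X$. Lemma 2.2 gives $v_{11}(1)>0$, and Jensen's inequality gives $\mathbb Ee^{-W}>1/e$. □

This covers the generator of [17, Sect. 5.2] when the numbers of variables and inequalities per player are fixed and its random values from $(-1,1)$ are read as uniform. We check the assumptions.

- The coupling coefficients vanish with probability $1/2$ and have variance $1/6$. Thus (A1) holds with $\gamma_N=\sqrt{N/6}$.
- With positive probability $Q$ is small, $d$ has no zero entry, and $f$ takes a negative value on $X$. Ties then have probability zero, which gives (A2).
- The strategy sets contain the origin and consist of all integer points of a polytope. If all their convex hulls were symmetric, the number of feasible profiles would be odd. Table 1 of [17] lists even numbers, which gives (A3).

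The rejection of player convex draws in the non-convex test bed concerns an event of exponentially small probability. Both test beds therefore have the same limit law, and it is not the Poisson law suggested by the small instances.

**Example 4.2** For $\gamma=\infty$ and $X=\{0,\dots,u\}^m$ with $u\ge1$, we find $G_{11}(1,\rho)=\frac12+\frac1\pi\arcsin\rho$. Numerical evaluation gives $\rho\approx0.790$, $\lambda\approx0.519$ and a limiting probability of solvability of about $0.595$.

If instead $\operatorname{conv}X$ lies between two fixed balls around the origin whose radii have ratio $1-\delta$, then (1) gives $\lambda\ge(1-\delta)^2(\mathbb E\|\xi\|)^2/m$. This approaches one as $\delta\to0$ and $m\to\infty$, and then $W\to0$ in probability. Round strategy sets can thus make solvability arbitrarily unlikely, although the limiting mean number of equilibria remains one.

### 4.2 Weak coupling

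Without coupling, a game whose linear terms have a density almost surely has exactly one equilibrium. For many players, an arbitrarily small $\gamma>0$ changes this.

**Theorem 4.3** *Let Assumption 2.1 hold, and let $d$ be independent of $(X,Q)$ with a positive Schwartz density, for example a Gaussian one. Then all small $\gamma>0$ are regular with $R=1$. As $\gamma\to0$, we have $\alpha_1\to1$ and $\lambda_{11}(1)\to\frac12$. In particular, with $v=\log2-\frac12$ and $Y\sim\mathcal N(0,v)$,*
$$\lim_{\gamma\to0}\lim_{N\to\infty}\mathbb P(Z_N\ge1)=1-\mathbb E\exp\big(-e^{Y-v/2}\big)\approx0.598.$$

*Proof* The density $\phi_s$ of $d+\sqrt s\,\xi$ solves the heat equation, so $F_1'$ is bounded. Hence $|F'|\le K\gamma^2$. This gives regularity, $R=1$, $\alpha_1\to1$ and $q_1\to F_1(0)>0$.

Let $b_0(h)$ minimize $\frac12y^\top Qy+h^\top y$ over $X$. Put $s=\gamma^2q_1$ and $G=G_{11}(1,\cdot)$. For $\delta\in(0,1]$ we have
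$$1-G(1-\delta)=\frac1{2q_1}\,\mathbb E\|b_0(U+\sigma\xi)-b_0(U-\sigma\xi)\|^2,\qquad\sigma^2=s\delta/2,$$
where $U$ has density $\phi_{s-\sigma^2}$ and is independent of $\xi$, $X$ and $Q$.

The function $b_0$ is constant on finitely many polyhedra. As $s\to0$, the segment with endpoints $U\pm\sigma\xi$ crosses a given facet $E$ with probability $2\sigma\,\mathbb E|\xi_1|\int_E\phi_0+o(\sigma)$. It meets two distinct bounding hyperplanes with probability $o(\sigma)$. All these probabilities are at most $K\sigma$, uniformly in $(X,Q)$. Dominated convergence yields a constant $K_0>0$ with
$$1-G(1-\delta)=(K_0+o(1))\,\gamma\sqrt\delta\qquad(\gamma\to0),$$
uniformly in $\delta\in(0,1]$.

It follows that $\delta^*=1-\rho_{11}(1)$ tends to zero. The concave functions $z\mapsto(1-G(1-\delta^*z))/\delta^*$ equal one at $z=1$, so they converge to $\sqrt z$ on $(0,2]$. Their derivatives at $z=1$, which equal $\lambda_{11}(1)$, therefore converge to $\frac12$. □

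### 4.3 Rounding the relaxed solution

Example 2.2 of [17] exhibits an equilibrium which is not a rounding of a relaxed solution. In large weakly coupled games this holds for every equilibrium, with high probability. Let the type include a compact convex set $\widehat X\subseteq\operatorname{conv}A$ with $X=\widehat X\cap\mathbb Z^m$, which defines the continuous relaxation.

**Theorem 4.4** *Let Assumption 2.1 hold, let $Q\succeq\omega I$ almost surely, and let $\gamma<\omega/(2\sqrt m)$ be regular. Suppose that $X$ has $\ell_\infty$-diameter at least $D$ with positive probability, and let $0\le D_0<D/2$. Then there is $c_0>0$ such that the following holds with probability tending to one. The relaxation has a unique solution $\widehat x$, and every discrete equilibrium $x$ satisfies $\|x^\nu-\widehat x^\nu\|_\infty>D_0$ for at least $c_0N$ players.*

For $D\ge3$ this excludes every way of rounding the entries of $\widehat x$ up or down. The proof compares two correlated instances, a device from the theory of stable algorithms (see, e.g., [9]).

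*Proof* By [18], the norm of an $n\times n$ matrix with i.i.d. centered entries of variance one and finite fourth moment is $(2+o(1))\sqrt n$ with high probability. The diagonal blocks are negligible, so the coupling matrix $(\gamma_NC^{\nu\mu}/\sqrt N)$ has norm $2\gamma\sqrt m+o(1)<\omega$. Hence the Jacobian $J$ of $(\nabla_{x^\nu}\theta_\nu)_\nu$ satisfies $z^\top Jz\ge c\|z\|^2$. The relaxation is strongly monotone and has a unique solution.

Construct a second game by resampling the set $S$ of players with time above $t\in[\frac12,1)$. Let $z$ be the difference of the two relaxed solutions, and split it as $z_S+z_0$ according to $S$. The optimality conditions of the players outside $S$ give $z_0^\top Jz\le0$, hence $c\|z_0\|^2\le\omega\|z_0\|\|z_S\|$. Since the strategy sets are bounded, with high probability
$$\|z\|^2\le K(1-t)N,\tag{4}$$
where $K$ does not depend on $t$.

Now apply Proposition 3.4 with $k=2$. The correlations $\rho_{rs}(t)$ stay away from $\pm1$, and every vertex of $\operatorname{conv}X$ is a response on an open set. Thus $\Psi(\Sigma^*)$ gives mass at least $4c_0$ to the letters with $\|a_1-a_2\|_\infty\ge D$, for some $c_0>0$ independent of $t$ and of the classes. With high probability, any two discrete equilibria of the respective games therefore differ by at least $D$ for at least $3c_0N$ players.

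If both games had an equilibrium violating the assertion, we would obtain $\|z\|^2\ge c_0(D-2D_0)^2N$. For $t$ near one this contradicts (4), so this joint event has probability $o(1)$. The two games are conditionally i.i.d. given $\mathcal F_t$. By Jensen's inequality, the probability of the joint event is at least the square of the probability for one game. The latter therefore tends to zero. □

## 5 Conclusion

Under Assumption 2.1 and for regular coupling strengths, the number of equilibria of a random discrete quadratic game with many players is asymptotically mixed Poisson. For dominant coupling, the law depends only on the convex hulls of the strategy sets. For weak coupling and smoothly distributed linear terms, it approaches a universal law under which about two in five instances are unsolvable. Under the conditions of Theorem 4.4, the equilibria which do exist cannot be found by a search confined to a small box around the relaxed solution.

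We prove no rates of convergence, so the results make no claim about instances with two or three players. The limit for a fixed number of players with a growing number of variables remains open.

## A Proof of Lemma 3.2

We use a smoothing argument by splitting and integration by parts, as in [2]. Let $S_j$ be a sum of $j$ independent vectors of fixed dimension whose entries are i.i.d. as in (A1).

**Lemma A.1** *The vector $S_j/\sqrt j$ is within total variation distance $e^{-cj}$ of a vector $\widetilde S_j$ with the following property. For every partial derivative $\partial$ of any order and all large $j$, there is a weight $V_\partial$ with $\mathbb EV_\partial^4\le K_\partial$ such that*
$$\partial_z\,\mathbb E\psi(z+\widetilde S_j)=\mathbb E[\psi(z+\widetilde S_j)V_\partial]$$
*for all bounded measurable $\psi$. The densities of $\widetilde S_j$ converge locally uniformly to the standard Gaussian density.*

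*Proof* By (A1), each summand can be drawn, with some fixed probability $\delta>0$, from a product of affinely rescaled densities proportional to $\exp(-1/(1-\tau^2))$ on $(-1,1)$. Their logarithmic derivatives are centered and have all moments. Except with probability $e^{-cj}$, at least $\lfloor\delta j/2\rfloor$ summands are of this kind. Conditioning on this event defines $\widetilde S_j$.

For a derivative of order $s$, form $s$ disjoint groups of such summands, each of size $j'\ge cj$. Assign one differentiation to each group and distribute the shift equally over its members. Integration by parts produces $s$ independent weights. Each is $\sqrt j/j'$ times a sum of $j'$ centered i.i.d. variables, so their product has a bounded fourth moment.

The derivatives of the densities are thus bounded in $L^1$, and by Fourier inversion also in $L^\infty$. The central limit theorem and the Arzelà–Ascoli theorem give the last assertion. □

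For the four parts of Lemma 3.2 we condition on the partition, which takes finitely many values.

*Part (i).* Condition also on the type and on $\Delta$. The assertion can fail only if $H_i$ is within distance $\|\Delta\|$ of one of at most $|A|^2$ hyperplanes. Some letter with $a_i\ne0$ occurs $j\ge\varepsilon N/|\mathcal A|$ times. Hence $H_i$ contains the independent summand $N^{-1/2}S_ja_i$, with $S_j$ a sum of $j$ coupling matrices. Lemma A.1, applied to indicators of half-spaces, bounds the probability by $K\|\Delta\|+e^{-cN}$.

*Part (ii).* Put $j=\lfloor n_a/2\rfloor$. Let $S_j$ be the sum of the coupling matrices, one for each block, of $j$ rivals with letter $a$. Let $\psi(S)$ be the probability of the event defining $p_a$, given $S_j=S$. Then
$$p_a(n)-p_a(n-e_a)=\mathbb E\psi(S_j)-\mathbb E\psi(S_{j-1}).$$
All indices are $\varepsilon/2$-spread for the other rivals, so (i) gives $|\psi(S)-\psi(0)|\le K(1+\|S\|)/\sqrt N$.

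The last summand of $S_j$ is centered. Lemma A.1 and a second order Taylor expansion therefore show that $S_j$ and $S_{j-1}$ have total variation distance at most $K/j$. Since $\mathbb E\|S_j\|^3\le Kj^{3/2}$, Hölder's inequality bounds the difference by $KN^{-1/2}j^{-2/3}j^{1/2}$.

*Part (iii).* Write $H_i=H_0+\Delta_i$ and $H_j=H_0+\Delta_j$, where $\Delta_i$ and $\Delta_j$ come from the $\ell$ differing rivals. Put $\Delta=\Delta_j-\Delta_i$. There are $y\ne y'$ such that, with probability at least $c$, both lie in $X$ and $|f|/\gamma_N\le K$ on $A$. Independently, by the Paley–Zygmund and Chebyshev inequalities, with probability at least $c$ we have
$$|\langle\Delta,y-y'\rangle|\ge c\sqrt{\ell/N},\qquad\|\Delta_i\|,\|\Delta_j\|\le K\sqrt{\ell/N}.$$
Condition on such data and put $e=\Delta/\|\Delta\|$, so that $|\langle e,y-y'\rangle|\ge c$.

For $h\perp e$ with $\|h\|\le1$, the optimal value at the field $h+\tau e$ is concave and piecewise linear in $\tau$. It has a kink in a fixed interval $[-K_1,K_1]$. Otherwise one strategy $y''$ would be optimal at both ends. This would force $|\langle e,y-y''\rangle|\le K/K_1$ and $|\langle e,y'-y''\rangle|\le K/K_1$, which is impossible for large $K_1$.

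Best responses on opposite sides of a kink differ. Hence the fields $h'$ with $B_N(h')\cap B_N(h'+\Delta)=\emptyset$ occupy a volume of at least $c\|\Delta\|$ in a fixed ball. At least $\varepsilon N/2$ rivals with nonzero strategies contribute to $H_0$. By Lemma A.1 for their most frequent letter, and Chebyshev's inequality for the other summands, the law of $H_0+\Delta_i$ dominates $c$ times Lebesgue measure on this ball, up to an error $e^{-cN}$. This proves (iii).

*Part (iv).* The first assertion follows from the central limit theorem, because the best response is unique and locally constant in $(1/\gamma,h)$ for almost every $h$.

Let $\Gamma(\eta)$ be positive definite. Up to an independent summand, $(H_1,\dots,H_k)$ is a linear image of the normalized matrix sums belonging to the letters with $\eta_a>0$. These linear maps converge to a surjective map, so they have bounded right inverses.

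Replace the sums by their versions from Lemma A.1. Let $\varphi_N(z)$ be the probability of the event defining $p_a$ when the fields are shifted by $z$. Hölder's inequality gives
$$|\partial\varphi_N|\le K_\partial\,\varphi_N^{3/4}.\tag{5}$$
Thus $\varphi_N$ converges to its Gaussian counterpart $\varphi$, together with all derivatives.

An additional rival with letter $a'$ adds an independent centered vector to the fields. Denote its covariance by $\Sigma'/N$. By Taylor's theorem, the probability changes by
$$\frac1{2N}\langle\Sigma',\nabla^2\varphi_N(0)\rangle+O(N^{-3/2}).$$
The number $\frac12\langle\Sigma',\nabla^2\varphi(0)\rangle$ is the derivative of the Gaussian probability with respect to the covariance in direction $\Sigma'$. Averaging over the partitions gives the limit $Le_{a'}$.

If $p_a(n)\to0$, then (5) and dominated convergence improve the remainder to $o(N^{-3/2})$. Hence
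$$|p_a(n+e_{a'})-p_a(n)|\le Kp_a(n)^{3/4}/N+o(N^{-3/2}).$$
So row $a$ of $L$ vanishes, and the increment of $\sqrt{1+Np_a}$ is at most $Kp_a(n)^{1/4}N^{-1/2}+o(N^{-1/2})$ in absolute value. □

## B Proof of Lemma 3.3

Call a letter *frequent* if $\eta^*_a>0$ and *rare* otherwise. Let $V$ be the space of vectors with coordinate sum zero which vanish at the rare letters. By Lemma 3.2(iv), and since $\Psi$ is a probability vector, the range of $L$ lies in $V$. All estimates below are uniform in the range of summation.

Put $\Theta(n)=n-Np(n)$. For $|n|=N$, its coordinate sum is $o(1)$ by Lemma 3.2(i). Summing the increments from Lemma 3.2(iv) gives
$$\Theta(n)-\Theta(n')=(I-L)(n-n')+o(\|n-n'\|).\tag{6}$$

*Centering.* The Newton step $n-(I-L)^{-1}\Theta(n)$ has coordinate sum $N+o(1)$, and its rare entries are $Np_a(n)\ge0$. It can thus be rounded with error $O(1)$ to a nonnegative integer vector $n'$ with $|n'|=N$. By (6), $\|\Theta(n')\|\le o(\|\Theta(n)\|)+O(1)$.

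Start at $N\eta^*+O(1)$, where $\Theta=o(N)$, and iterate until the residual is $O(1)$. The residuals decrease geometrically, so the total displacement is $o(N)$. We reach a vector $n^*$ with $\Theta(n^*)=O(1)$, which lies well inside the range of summation if $\delta_N\to0$ slowly.

Put $\zeta=(n-n^*)/\sqrt N$, $\Lambda_a=Nu_a$ and $\Lambda^*_a=Np_a(n^*)$. Lemma 3.2(iv) and (6) yield $\Lambda_a=Np_a(n)-L_{aa}+o(1)$ and
$$\frac{n-\Lambda}{\sqrt N}=(I-L)\zeta+o(1+\|\zeta\|),\qquad\sqrt{\Lambda_a}=\sqrt{\Lambda_a^*}+o(1+\|\zeta\|)\ \text{ for rare }a.\tag{7}$$
With $\operatorname{Po}(\Lambda,j)=e^{-\Lambda}\Lambda^j/j!$, Stirling's formula gives
$$w(n)=(1+o(1))\,e^{-\operatorname{tr}L}\sqrt{2\pi N}\prod_a\operatorname{Po}(\Lambda_a,n_a).$$

*Tails.* We use the elementary bound $\operatorname{Po}(\Lambda,j)\le(1+j)^{-1/2}\exp(-(\sqrt j-\sqrt\Lambda)^2)$. For rare $a$ put $\chi_a=\sqrt{n_a}-\sqrt{\Lambda^*_a}$. From $(\sqrt{n_a}-\sqrt{\Lambda_a})^2\ge(n_a-\Lambda_a)^2/(4N)$, the invertibility of $I-L$ and (7) we obtain
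$$w(n)\le KN^{-\dim V/2}\,e^{-c\|\zeta\|^2}\prod_{a\text{ rare}}(1+n_a)^{-1/2}e^{-c\chi_a^2}.$$
Given the rare counts, the frequent counts range over a lattice of dimension $\dim V$. Consider the window in which $|\zeta_a|\le M$ for frequent letters and $|\chi_a|\le M$ for rare letters. The sum outside this window is at most $Ke^{-cM^2}$.

*The window.* Fix $M$. For rare $a$ we have $\zeta_a\to0$, since $\Lambda_a^*=o(N)$. The derivative of $s\mapsto\operatorname{Po}(s^2,j)$ is $O((1+j)^{-1/2})$ as long as $|s-\sqrt j|$ is bounded. By (7), we may therefore replace each rare factor by $\operatorname{Po}(\Lambda^*_a,n_a)$ with a total error $o(1)$. These factors sum to one over the window, up to $Ke^{-cM^2}$.

By Stirling's formula and (7), each frequent factor equals
$$(1+o(1))\,(2\pi N\eta^*_a)^{-1/2}\exp\Big(-\frac{((I-L)\zeta)_a^2}{2\eta^*_a}\Big).$$
Their product, multiplied by $\sqrt{2\pi N}$, gives a Riemann sum for a Gaussian integral over $V$. For $L=0$ this is the local limit approximation of a multinomial law, with total mass one. The substitution $\zeta\mapsto(I-L)\zeta$ divides this mass by $|\det((I-L)|_V)|$. This equals $|\det(I-L)|$, because the range of $L$ lies in $V$. Letting $N\to\infty$ and then $M\to\infty$ proves the lemma. □
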